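# A Square Root Law for Source Extraction by Kurtosis Difference Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source whose kurtosis sign differs from all the others can be sought by rotating one output against each remaining output, without separating the remainder. We determine when this shortcut is safe, for real, noiseless, prewhitened mixtures with exact cumulants. If $\sqrt{|\kappa_1|}>\sum_{k\ge2}\sqrt{|\kappa_k|}$, the sweeps extract the source from every mixture at an explicit geometric rate. The condition is sharp. For any bounded infinite sequence of nonzero interfering kurtoses satisfying the strict reverse inequality, the sweeps misconverge on an open set of mixtures of the first $n$ sources, for infinitely many $n$. The ratio $|\kappa_1|/\max_{k\ge2}|\kappa_k|$ that guarantees extraction among $n$ sources is of order $n^2$.

## 1 Introduction

Independent Component Analysis (ICA) recovers independent sources from their linear mixtures [1]. We consider real sources $s_1,\dots,s_n$ with zero mean, unit variance and kurtoses (fourth order cumulants) $\kappa_1,\dots,\kappa_n$. After prewhitening and in the absence of noise, the separator outputs are

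$$y=Qs,\qquad Q\in O(n).\tag{1}$$

Only the source $s_1$ is wanted, and it is recognised by its kurtosis sign:

$$\kappa_1>0,\qquad \kappa_k=-b_k\le0\quad(k\ge2).\tag{2}$$

The case of opposite signs follows by negating the contrast.

Phlypo et al. [2] proved that the sum of the output kurtoses, weighted by the source kurtosis signs, is a contrast (see also [3]). From it they derived an extraction algorithm, AEMLe, which applies the closed form rotation of [4] to the pairs $(1,j)$ only. A sweep then takes $n-1$ rotations instead of $n(n-1)/2$. They left convergence unproved, pointed to the absence of counterexamples, and observed that accuracy improves with the kurtosis gap.

Other convergence results do not cover this scheme. The kurtosis of a single output has no spurious local maxima [5]. Neither has the full contrast when all source kurtoses are equal [6, 7]. Jacobi algorithms with gradient or subgradient based pair selection are known to converge in several settings [8, 9], but these theorems do not identify the limit with the sources. The cyclic algorithm for third order tensors may stop at a saddle point [10]. In these Jacobi algorithms every pair may be rotated. In AEMLe the outputs $y_2,\dots,y_n$ are never rotated against each other, although their cumulants enter every angle.

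We therefore ask: *how strong must the source of interest be, so that an unseparated remainder cannot mislead the sweeps?* The answer is governed by

$$\sigma=\sum_{k\ge2}\sqrt{b_k/\kappa_1}.\tag{3}$$

The results are stated in Section 3 and proved in Appendices A to D.

## 2 Methods

### 2.1 Kurtosis Difference Rotations

Write $C_{ijlm}=\sum_k\kappa_kQ_{ik}Q_{jk}Q_{lk}Q_{mk}$ for the output cumulants. The extraction contrast is $\Psi=C_{1111}-\sum_{j\ge2}C_{jjjj}$. For $j\ge2$ put

$$\alpha_j=C_{1111}-C_{jjjj},\qquad \beta_j=C_{111j}+C_{1jjj}.$$

With $z_k=Q_{1k}+\mathrm iQ_{jk}$ we have $\alpha_j+2\mathrm i\beta_j=\sum_k\kappa_k|z_k|^2z_k^2$. The Givens rotation

$$(y_1,y_j)\leftarrow(y_1\cos\theta+y_j\sin\theta,\ -y_1\sin\theta+y_j\cos\theta)\tag{4}$$

multiplies this number by $e^{-2\mathrm i\theta}$. Hence $\Psi$ is maximised at $2\theta=\arg(\alpha_j+2\mathrm i\beta_j)$, after which $\alpha_j\ge0$ and $\beta_j=0$. This is the root of the equation $\tan2\theta=2\beta_j/\alpha_j$ of [2] that leaves the larger kurtosis in the first output. If $\alpha_j=\beta_j=0$, any angle is allowed.

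**Iteration Scheme.** A *sweep* performs this rotation for $j=2,\dots,n$. The initial $Q$ is the whitened mixing matrix, and we place no limit on the number of sweeps.

### 2.2 Attracting Fixed Points

By multilinearity, the derivative of $\beta_j$ along the rotation of the pair $(1,l)$ is $-A_{jl}$, where

$$A_{jj}=\alpha_j,\qquad A_{jl}=-C_{jjjl}-3C_{11jl}\quad(j\ne l),\qquad 2\le j,l\le n.\tag{5}$$

Call a matrix *stable* if its spectral radius is less than one. We call $Q$ a *trap* if $\beta_j=0$ and $\alpha_j>0$ for all $j\ge2$, and the Gauss–Seidel matrix

$$\Gamma=\Bigl(I-\frac{e_ne_n^TA}{A_{nn}}\Bigr)\cdots\Bigl(I-\frac{e_2e_2^TA}{A_{22}}\Bigr)\tag{6}$$

is stable. Sweeps started near a trap converge to a limit near it (Appendix B).

## 3 Results

**Performance Measure.** As in [2], we use the source mean square error

$$\mathrm{SMSE}=\min_a\mathrm E\{(y_1-as_1)^2\}=1-Q_{11}^2.$$

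It equals zero for perfect extraction, and one when $y_1$ contains nothing of $s_1$.

**Extraction from Every Mixture.** The first result does not depend on the initialisation or on the dimension.

**Theorem 1.** *Assume (1), (2) and $\sigma<1$. For every initial $Q\in O(n)$, after $T\ge1$ sweeps,*

$$\mathrm{SMSE}\le\sigma^{2T-1}.$$

*The order of the pairs may change from one sweep to the next.*

**Violation of the Square Root Condition.** The converse holds for any prescribed bounded sequence of non-Gaussian interferers.

**Theorem 2.** *Let $\kappa_1>0$, and let $b_2,b_3,\dots$ be a bounded infinite sequence of positive numbers with $\sqrt{\kappa_1}<\sum_k\sqrt{b_k}\le\infty$. Consider mixtures of the first $n$ sources.*

*(a) If $\inf b_k=0$, then for infinitely many $n$ there is a nonempty open subset of $O(n)$ from which the sweeps converge with $y_1\to s_n$.*

*(b) If $\inf b_k>0$, then for every $\varepsilon>0$ and all sufficiently large $n$ there is a nonempty open subset of $O(n)$ from which the sweeps converge to a limit with $\mathrm{SMSE}>1-\varepsilon$.*

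Part (b) includes identically distributed interferers, however large $\kappa_1$ is. For subgaussian interferers boundedness is automatic, since $b_k\le2$. The partial sums of a positive series are strictly smaller than its sum, so the two theorems give an exact criterion.

**Corollary.** *For $\kappa_1>0$ and a bounded infinite positive sequence $(b_k)$, the following are equivalent:*

1. *$\sum_{k\ge2}\sqrt{b_k}\le\sqrt{\kappa_1}$;*
2. *for every $n$, $\mathrm{SMSE}\to0$ from every mixture of the first $n$ sources;*
3. *for every $n$, $\mathrm{SMSE}\to0$ from Haar-almost every such mixture.*

**Influence of the Number of Sources.** For a fixed number of sources, the ratio that guarantees extraction is determined up to a constant factor.

**Theorem 3.** *Under (1) and (2), if $\kappa_1>(n-1)^2\max_kb_k$, then $\mathrm{SMSE}\to0$ from every mixture. Conversely, let $n\ge41$ and $0<\rho<\lfloor(n-13)/14\rfloor^2$. There are positive $\kappa_1,b_2,\dots,b_n$ with $\kappa_1=\rho\max_kb_k$ for which $y_1\to s_n$ on a nonempty open set of mixtures.*

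## 4 Discussion

The wrong limits in Theorems 2(a) and 3 are not local maxima of the contrast. At such a limit $y_1=s_n$ and $s_1=\sum_{j\ge2}Q_{j1}y_j$. Rotate $y_1$ towards $s_1$ by an angle $t$, in the plane they span. With $\omega=\sum_jQ_{j1}^4$,

$$\Psi(t)=\text{const}+(\kappa_1+b_n\omega)\sin^4t-(b_n+\kappa_1\omega)\cos^4t.$$

This function has positive curvature at zero and increases until $y_1=s_1$. Moreover, the generator of this rotation is a linear combination of those used by the sweeps.

Euclidean coordinate descent with small steps almost never converges to a strict saddle [11]. Here, however, the rotations do not commute, and $A$ need not be symmetric. Its asymmetry $C_{jlll}-C_{jjjl}$ is proportional to the derivative of $\Psi$ along the omitted rotation $(j,l)$. For symmetric $A$ with positive diagonal, stability of (6) forces positive definiteness by the Ostrowski–Reich theorem [12], and this would exclude the curvature above. These traps thus owe their existence to the unseparated remainder.

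Traps survive small errors in the cumulant tensor (Proposition 1). We give no lower bound on the volume of their basins, so the results do not contradict good average performance in simulations. Nor does $\sigma>1$ force failure for a given finite set of sources. For instance, one rotation suffices when $n=2$.

## 5 Conclusion

With exact cumulants and no noise, the $n-1$ rotations of AEMLe extract the source of distinct kurtosis sign from every mixture when $\sigma<1$. The error bound decreases by a factor $\sigma^2$ per sweep. Along any bounded sequence of non-Gaussian interferers with $\sigma>1$, the guarantee fails on open sets of mixtures in infinitely many dimensions. The probability of failure for a random mixture remains to be determined.

## Appendix A. Proof of Theorem 1

The rotations are unchanged by a common positive scaling of the kurtoses, so take $\kappa_1=1$. Put

$$c=|Q_{11}|,\qquad w_j=|Q_{j1}|,\qquad \nu_i=\Bigl(\sum_{k\ge2}b_kQ_{ik}^4\Bigr)^{1/4},\qquad\mu=\nu_1.$$

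Since $\nu_i^2\le\sum_{k\ge2}\sqrt{b_k}\,Q_{ik}^2$, orthogonality gives

$$c^2+\sum_{j\ge2}w_j^2=1,\qquad \mu^2+\sum_{j\ge2}\nu_j^2\le\sigma,\qquad \mu^2\le\sigma(1-c^2).\tag{7}$$

Just after the rotation of $(1,j)$ we have $\alpha_j\ge0$ and $\beta_j=0$. Using Hölder's inequality in the second relation, we get

$$w_j^4-\nu_j^4\le c^4-\mu^4,\qquad cw_j(c^2+w_j^2)\le\mu\nu_j(\mu^2+\nu_j^2).\tag{8}$$

If $w_j>\nu_j$, the first inequality gives $c>\mu$, which contradicts the second. Hence $w_j\le\nu_j$. Row $j$ does not change until its next visit. Therefore

$$w_l^2\le\bar r\,\nu_l^2\quad\text{for all }l\ge2\tag{9}$$

holds with $\bar r=1$ at the end of the first sweep.

Suppose that (9) holds with some $\bar r\le1$, and rotate $(1,j)$. All quantities below refer to the new matrix. We still have $w_l\le\nu_l$ for every $l$, so (7) gives

$$c^2-\mu^2\ \ge\ (c^2+w_j^2)-(\mu^2+\nu_j^2)\ \ge\ 1-\sigma>0.$$

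By (8), $cw_j\le\mu\nu_j$. That is, $w_j^2\le r\nu_j^2$ with $r=\mu^2/c^2<1$.

Let $u=\max(r,\bar r)\le1$. From (7) we obtain in turn

$$1-c^2\le u(\sigma-\mu^2),\qquad \mu^2(1+\sigma u)\le\sigma^2u.$$

Consequently

$$\sigma^2uc^2-\mu^2\ \ge\ \sigma^2u(1-\sigma u+u\mu^2)-\mu^2=(1-\sigma u)\bigl[\sigma^2u-\mu^2(1+\sigma u)\bigr]\ge0.$$

Thus $r\le\sigma^2\max(r,\bar r)$. As $\sigma<1$, this means $r\le\sigma^2\bar r$.

Each rotation therefore preserves (9) and improves it by the factor $\sigma^2$ for the row just visited. After $T$ sweeps, (9) holds with $\bar r=\sigma^{2T-2}$. Summing over $l$ and using (7) gives $1-c^2\le\sigma^{2T-1}$. ∎

## Appendix B. Properties of Traps

**Proposition 1.** *Let $Q_*$ be a trap and $U$ a neighbourhood of it. From every $Q$ close enough to $Q_*$, the sweeps converge to a trap in $U$. This remains true if the source cumulant tensor is replaced by any sufficiently close symmetric tensor. For the unperturbed tensor, if $Q_*$ has first row $e_n^T$ and $U$ is small enough, the limit also has first row $e_n^T$.*

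*Proof.* Evaluate $A$ and $\Gamma$ at $Q_*$. The kernel of $A$ is fixed by $\Gamma$, so $A$ is invertible. Let $o(1)$ denote terms that vanish as the matrix and the tensor approach their reference values.

Since $\alpha_l>0$, the angle for the pair $(1,l)$ is $\frac12\arctan(2\beta_l/\alpha_l)=(A_{ll}^{-1}+o(1))\beta_l$. By (5), this rotation multiplies the vector $\beta$ by $I-Ae_le_l^T/A_{ll}+o(1)$. A sweep therefore multiplies it by $A\Gamma A^{-1}+o(1)$.

Choose a norm with $\|A\Gamma A^{-1}\|<\gamma<1$. On a small ball of radius $\delta$ about $Q_*$, and for nearby tensors, a sweep contracts $\|\beta\|$ by the factor $\gamma$. It also moves $Q$ by at most $c_0\|\beta\|$, for a constant $c_0$. If initially

$$\|Q-Q_*\|+c_0\|\beta(Q)\|/(1-\gamma)<\delta,$$

the iterates stay in the ball and converge to a zero of $\beta$. By continuity, this condition holds for all matrices and tensors close enough to the reference ones. The other conditions defining a trap are open, so the limit is a trap when $\delta$ is small.

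Finally, $\beta$ has rank $n-1$ at $Q_*$, so its zero set is locally a submanifold of codimension $n-1$. The matrices with first row $e_n^T$ form a submanifold of the same codimension, on which $\beta=0$. If $Q_*$ belongs to the latter, the two coincide near $Q_*$. ∎

The eigenvalues of $\Gamma$ are the roots of $\det(zA_-+A_+)$, where $A_-$ is the lower triangle of $A$ including the diagonal and $A_+=A-A_-$. Hence, if $A$ is block triangular for some partition of its indices, stability can be checked on each diagonal block.

**Proposition 2.** *If $Q$ is a trap and a source of kurtosis less than $C_{1111}$ is added, then $Q\oplus1$ is a trap.*

*Proof.* All cross cumulants involving the new output vanish. Its $\beta$ is zero, and $A$ gains a positive $1\times1$ diagonal block. ∎

## Appendix C. Construction of a Wrong Trap

We say that a statement holds for *successively small* $b_{p+1},\dots,b_n$ if it holds whenever each of these numbers is positive and below a positive bound depending on the preceding ones.

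**Proposition 3.** *Let $d\ge2$ and $p=2d$. Let $\kappa_1,b_2,\dots,b_p>0$ satisfy $\sigma_0=\sum_{k=2}^{d+1}\sqrt{b_k/\kappa_1}>1$. There exist $n$ with $p<n\le14d+13$, and $Q_*\in O(n)$ with first row $e_n^T$, such that $Q_*$ is a trap for successively small $b_{p+1},\dots,b_n$.*

*Proof.* For a vector $v$ of any length, put $F(v)=\sum_k\kappa_kv_k^4$. When $F(v)\ne0$, define

$$\phi_v(\eta)=\frac{\sum_k\kappa_kv_k^3\eta_k}{F(v)},\qquad P_v\eta=\eta-\phi_v(\eta)v.$$

The projection $P_v$ annihilates $v$ and is unchanged when $v$ is scaled. Multiplying coordinate $k$ by $a$ and $\kappa_k$ by $a^{-4}$ conjugates all these projections by the same diagonal matrix. Entrywise cubes are denoted by $^{\circ3}$.

**Step 1: Reduction to a product of projections.** Let $m=n-1$, let $R\in O(m)$ have rows $r_i$, and set

$$Q_*=\begin{pmatrix}0&1\\R&0\end{pmatrix}.$$

Then $\beta=0$ and $A=-R^{\circ3}\operatorname{diag}(\kappa_1,\dots,\kappa_m)R^T-b_nI$. At $b_n=0$ the diagonal entries of $A$ are $-F(r_i)$, and $R^T\Gamma R=P_{r_m}\cdots P_{r_1}$.

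As $b_n$ is chosen last, it suffices to find $R$ such that all $F(r_i)<0$ and this product is stable, for successively small $b_{p+1},\dots,b_m$.

**Step 2: A product that vanishes.** We claim that there are $v_1,\dots,v_{p+2}\in\mathbb R^p$ with

$$F(v_j)=-1,\qquad P_{v_{p+2}}\cdots P_{v_1}=0.\tag{10}$$

For this step, rescale the coordinates so that the kurtoses are $(1,-1,\dots,-1)$. The projections along $e_2,\dots,e_p$ map $\mathbb R^p$ onto the line through $e_1$. Let $a=7+81/343<8$. Continue with the vectors $(7,7,3)$, $(0,1,-2)$ and $(a,8,1)$, completed by zeros. Each has $F<0$, and their projections act successively as

$$e_1\ \mapsto\ \tfrac{343}{81}(a,7,3)\ \mapsto\ \tfrac{343}{81}(a,8,1)\ \mapsto\ 0.$$

Normalising these $p+2$ vectors gives (10).

**Step 3: A basis of negative kurtosis.** For each $k=2,\dots,d+1$, form two rows of length $d+1$. Both have first entry $(b_k/\kappa_1)^{1/4}(2\sigma_0)^{-1/2}$. Their $k$th entries are $\pm1/\sqrt2$, and their other entries are zero. The resulting matrix has orthonormal columns. Complete it to $H\in SO(p)$, with rows $h_i$. Each row associated with $k$ satisfies

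$$F(h_i)\le\tfrac14b_k(\sigma_0^{-2}-1)<0.$$

This is the only use of the hypothesis $\sigma_0>1$.

Put $M=P_{h_p}\cdots P_{h_1}$ and $N_j=MP_{v_{p+2}}\cdots P_{v_{j+1}}$ for $0\le j\le p+2$, so that $N_0=0$ and $N_{p+2}=M$. The function $\det(I-N_j)\prod_iF(h_i)^p$ is a polynomial in $H$. It is nonzero at $H=I$, where $M=0$. Its zero set is thus nowhere dense in the connected analytic manifold $SO(p)$. After a small perturbation of $H$, which keeps $F(h_i)<0$, the numbers

$$\lambda_j=\frac{\det(I-N_j)}{\det(I-N_{j-1})},\qquad1\le j\le p+2,$$

are all defined and nonzero.

**Step 4: The matrix $R$.** If $\lambda_j>0$, let $k_j=1$ and $W_j=(1)$. If $\lambda_j<0$, let $k_j=6$ and let $W_j$ be the orthogonal matrix $I-J/3$ with its columns reversed, where $J=\mathbf1\mathbf1^T$ has order six. Put $W=\bigoplus_jW_j$. Let $V$ have the rows $v_1,\dots,v_{p+2}$, with $v_j$ repeated $k_j$ times.

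For small $\tau>0$, the Julia–Halmos dilation of $\tau V$ gives the orthogonal matrix

$$R=\begin{pmatrix}\tau V&(I-\tau^2VV^T)^{1/2}W\\H(I-\tau^2V^TV)^{1/2}&-\tau HV^TW\end{pmatrix}.$$

Its order is $m\le p+6(p+2)=14d+12$. Divide its upper block row by $\tau$ and multiply its right block column by $\tau$. The resulting matrix $X_\tau$ satisfies

$$X_\tau\to X_0=\begin{pmatrix}V&W\\H&0\end{pmatrix}\qquad(\tau\to0).$$

By the scaling properties of the projections, it suffices to prove the assertion of Step 1 for the rows of $X_\tau$, with one fixed $\tau>0$.

Let $x_i\in\mathbb R^p$ consist of the first $p$ entries of row $i$ of $X_\tau$, and let $G$ be the matrix of its last $m-p$ columns. For small $\tau\ge0$ we have $F(x_i)<0$, and $P_{x_m}\cdots P_{x_1}=0$ by (10). Given a forcing $f\in\mathbb R^m$, consider the recursion

$$t_i=f_i-\phi_{x_i}(\eta_{i-1}),\qquad\eta_i=\eta_{i-1}+t_ix_i,\qquad1\le i\le m.\tag{11}$$

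Because the product vanishes, there are matrices $E_1,E_2,E_3$ such that $\eta_m=E_1f$ and $t=E_2\eta_0+E_3f$. The unique periodic solution ($\eta_m=\eta_0$) has $t=Sf$, where $S=E_3+E_2E_1$. Define

$$Y=\operatorname{diag}\bigl(|F(x_i)|^{-1}\bigr)\,G^{\circ3},\qquad\Lambda=G^TSY.$$

**Step 5: The leading principal minors of $\Lambda$ are positive for small $\tau$.** By continuity it suffices to take $\tau=0$. Then $\Lambda=W^TS'W^{\circ3}$, where $S'$ is the principal submatrix of $S$ indexed by the rows of $V$. We eliminate its diagonal blocks in order.

Suppose that the part of $S'$ belonging to the blocks before $j$ is invertible, and let $S_j$ be the resulting Schur complement on block $j$. Take a forcing $f=(f_1,\dots,f_k)$ on this block, with $k=k_j$, and no forcing on later rows. Choose the forcing on earlier blocks so that the periodic solution has $t_i=0$ on them. Then $S_jf$ is the vector of steps $t_i$ on block $j$.

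Write $\phi=\phi_{v_j}$, and let $\eta$ be the state on entering the block. After its $i$th step, $\phi$ takes the value $f_i$. Hence $t_1=f_1-\phi(\eta)$ and $t_i=f_i-f_{i-1}$ for $i>1$. The state on leaving the block is $P_{v_j}\eta+f_kv_j$, so periodicity gives

$$(I-N_{j-1})\eta=f_kN_jv_j.$$

Since $N_j=N_{j-1}+N_jv_j\phi$, the rank one determinant formula gives $\phi(\eta)=(1-\lambda_j)f_k$. Therefore

$$S_j=I-Z+\lambda_je_1e_k^T,$$

where $(Zf)_i=f_{i-1}$ cyclically. In particular $\det S_j=\lambda_j\ne0$, and the elimination continues.

The matrices $W$ and $W^{\circ3}$ are block diagonal and invertible, so the corresponding Schur complement in $\Lambda$ is $W_j^TS_jW_j^{\circ3}$. It remains to check its leading minors. For $k=1$ it equals $\lambda_j>0$. For $k=6$ we have $(I-J/3)^{\circ3}=(9I-J)/27$. Because the columns were reversed, the required minors are positive multiples of the trailing principal minors of

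$$(3I-J)S_j(9I-J)=27(I-Z)+\lambda_j(\mathbf1-3e_1)(\mathbf1-9e_6)^T.$$

For $r\le5$, the trailing $r\times r$ block of $I-Z$ has determinant one, and its inverse sends $\mathbf1$ to $(1,2,\dots,r)^T$. The minor of order $r$ is therefore

$$27^r\Bigl(1+\frac{\lambda_j\,r(r-17)}{54}\Bigr).$$

The minor of order six is $\det(3I-J)\,\lambda_j\det(9I-J)=-3^{17}\lambda_j$. All six are positive because $\lambda_j<0$.

Now fix $\tau>0$ small enough that all $F(x_i)<0$ and all leading minors of $\Lambda$ are positive.

**Step 6: Choice of the remaining kurtoses.** We use the successive scaling idea of Fisher and Fuller [13]. Let $\Pi_l$ be the product of the projections along the rows of $X_\tau$ truncated to $p+l$ coordinates. For $(b_{p+1},\dots,b_{p+l})$ near zero, these rows have $F<0$ and $\Pi_l$ is analytic in these parameters.

If $b_{p+k}=0$, every factor fixes $e_{p+k}$. Hence column $p+k$ of $I-\Pi_l$ is divisible by $b_{p+k}$. To first order at zero, the vector $e_{p+k}$ drives (11) with $\eta_0=0$ and $f=-b_{p+k}Ye_k$. The last $l$ coordinates change by $G_l^Tt$, where $G_l$ and $Y_l$ denote the first $l$ columns of $G$ and $Y$. After dividing each of the last $l$ columns by its parameter, $I-\Pi_l$ thus tends to

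$$\begin{pmatrix}I&E_1Y_l\\-G_l^TE_2&G_l^TE_3Y_l\end{pmatrix}.$$

The determinant of this matrix is $\det(G_l^TSY_l)$, which is positive by Step 5. So $\det(I-\Pi_l)>0$ whenever all $l$ parameters are positive and small.

We conclude by induction from $\Pi_0=0$. Suppose that $\Pi_{l-1}$ is stable. At $b_{p+l}=0$, the matrix $\Pi_l$ is block triangular with diagonal blocks $\Pi_{l-1}$ and $1$. For small $b_{p+l}>0$, it has one simple real eigenvalue near $1$, and all the others lie in the open unit disc. Since $\det(I-\Pi_l)>0$, the eigenvalue near $1$ is less than $1$. Hence $\Pi_l$ is stable. The case $l=m-p$ is what Step 1 requires. ∎

## Appendix D. Proofs of Theorems 2 and 3

Relabelling the interferers permutes the columns of $Q$ and does not affect the sweeps.

*Proof of Theorem 3.* The first hypothesis implies $\sigma<1$, so Theorem 1 applies. For the converse, take $d=\lfloor(n-13)/14\rfloor\ge2$, $\kappa_1=\rho$ and $b_2=\dots=b_{2d}=1$. Proposition 3 gives a trap on at most $n$ sources, where the additional $b_k$ may be taken less than one. Complete it with sources of kurtosis $-1$ by Proposition 2. Relabel the interferers and apply Proposition 1. ∎

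For Theorem 2, fix $d\ge2$ with $\sum_{k=2}^{d+1}\sqrt{b_k}>\sqrt{\kappa_1}$, and apply Proposition 3 to the first $p=2d$ sources. We must supply the successively small kurtoses from the given sequence.

*Proof of Theorem 2(a).* Since $\inf b_k=0$, all but the last of them can be selected in turn from the sequence. For the last, take an index $n$ beyond those already used, such that $b_n$ is small enough and $b_n<b_k$ for $2\le k<n$. There are infinitely many such indices. The resulting trap has $y_1=s_n$ and $C_{1111}=-b_n$. Proposition 2 adds the unused sources of index below $n$, and Proposition 1 concludes. ∎

*Proof of Theorem 2(b).* Let $b>0$ be a subsequential limit of $(b_k)$. Suppose first that we have as many sources of kurtosis exactly $-b$ as we need. The normalised sum of a group of $L_k$ of them has kurtosis $-b/L_k$. Use such sums, over disjoint groups, as the weak sources of Proposition 3. Take the group sizes to be rapidly increasing powers of two. Let the last and largest size $L$ satisfy $L\ge8$ and $b/L<\inf b_k$. Then $y_1$ is the normalised sum of the last group, and $C_{1111}=-b/L$.

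The rows obtained so far, which we call old, are constant on each group. Complete them to an orthogonal matrix with the nonconstant Haar wavelet vectors of each group, making one change in the last group. There, let $\psi$ be the Haar vector of full support, and let $\chi_1,\chi_2$ be Haar vectors of support two lying in opposite halves. Put $\chi_\pm=(\chi_1\pm\chi_2)/\sqrt2$. Replace $\psi,\chi_1,\chi_2$ by

$$\chi_-\qquad\text{and}\qquad q_\pm=(\psi\pm\chi_+)/\sqrt2.$$

We check that the completed matrix is a trap. Every row either is supported on the last group or vanishes there. Thus $C_{111j}=C_{11jl}=0$ for distinct $j,l\ge2$. The rows $j\ge2$ are of three kinds.

- For an old row, $C_{jjjl}=0$ if $l=1$ or $l$ is new. The block of $A$ on the old rows is that of Proposition 3.
- A new row other than $q_\pm$ has $\ell<L$ nonzero entries of equal modulus within one group. Hence $C_{jjjl}=0$ for all $l\ne j$, and $\alpha_j=b/\ell-b/L>0$.
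- For $q_\pm$, the cubes of the entries sum to zero, so $C_{1jjj}=0$. Their $2\times2$ block of $A$ has diagonal entries $\frac b4(\frac14+\frac3L)$ and off-diagonal entries $\frac b4(\frac1L-\frac14)$. Its Gauss–Seidel eigenvalues are zero and the squared ratio of the off-diagonal to the diagonal entry, which is less than one.

Thus $\beta=0$, and $A$ is block triangular with positive diagonal. Each diagonal block has a stable Gauss–Seidel matrix. We have obtained a trap with $Q_{11}=0$.

This trap uses finitely many sources of kurtosis $-b$. Replace them by distinct sources of the given sequence, with indices above $p$ and with $b_k$ close enough to $b$. Proposition 1 provides a nearby trap with $Q_{11}^2<\varepsilon$ and $C_{1111}>-\inf b_k$. For any $n$ beyond the indices used, Proposition 2 adds all the remaining sources. A final application of Proposition 1 gives the required open set. ∎
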